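# A Data-Rate Theorem for Covert Control: Making an Unstable Linear System Pass for an Uncontrolled Stable One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice stabilizes a linear system over a link that carries one of $M$ symbols per sample. Willie sees the output exactly. He tests whether it could have come from some uncontrolled, stable AR(1) system whose i.i.d. noise has a finite $\gamma$-th moment. For fully actuated vector AR(1) systems, controllers with a secret key, and noise densities with regular tails, we show that the critical value of $\log M$ is

$$
\sum_{|\lambda_i|\ge1}\Big(\log|\lambda_i|+\frac{\gamma}{2\kappa}\Big),\qquad \kappa=\liminf_{x\to\infty}\frac{-\log\mathbb P\{|Z|>x\}}{\log^2x},
$$

where $\lambda_i$ are the system's eigenvalues and $Z$ is its noise. Above this rate, Alice can give the output exactly the law of an uncontrolled stable system, for all time. Below it, one test detects every controller, given a compact range of stable gains and a moment bound. Thus covertness costs no rate for bounded or Gaussian noise, costs a finite extra rate for log-normal noise, and is impossible at any finite rate for power-law noise. For the last two families we also find the exact exponent of the least control cost that keeps Alice hidden for $n$ samples.

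## I. Introduction

A feedback loop can leave traces in the signal it regulates. Amihood and Cohen [1] asked when a controller, Alice, can act on an AR(1) system without an observer of its output, Willie, noticing. They showed that a standard one-bit controller is detected, and that certain controllers with real-valued measurements remain covert. They left open the resulting trade-off between information, control and covertness.

They also showed that stabilization cannot be hidden from a Willie who knows that the system is unstable [1, Theorem 1]. Covert stabilization therefore requires that he consider a stable system possible. We study the case in which every stable AR(1) system with i.i.d. noise and a finite $\gamma$-th moment is an innocent explanation of the output.

In this model, a controller with real-valued measurements is perfectly covert, since it can replace the system's gain by a stable one. Any trace that Alice must leave is due to her limited information. Without covertness, a scalar system with gain $a$ can be stabilized once $M>|a|$, provided the noise has a moment of order above $\gamma$ [2]. We ask how many symbols she needs if the loop must also be invisible.

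### A. Main Contribution

Theorem 1 gives the critical rate, for controllers with a secret key and noise with regular tails. For a scalar system with $|a|\ge1$ it reads as follows, apart from the case of equality.

| Noise | Perfectly covert stabilization |
|---|---|
| Bounded, Gaussian or exponential tails | $M>\lvert a\rvert$ |
| Log-normal, $\operatorname{Var}(\log\lvert Z\rvert)=v$ | $M>\lvert a\rvert e^{\gamma v}$ |
| Power-law tails of any order | No finite $M$ |

In particular, one bit per sample suffices for light-tailed noise when $|a|<2$. The closed-loop output can even be made exactly i.i.d.

The threshold has a simple explanation. After a disturbance of size $L$, Alice's uncertainty shrinks by at most a factor $e^r=M/|a|$ per step. Willie therefore sees a run of about $(\log L)/r$ large residuals. Independent residuals with a finite $\gamma$-th moment form such a run with probability at most about $\exp(-\gamma\log^2L/2r)$, so the disturbance must be rarer than this.

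The main work is to show that this is the only obstruction. Alice computes Willie's prediction of the next output, and cancels its deviation from the innocent law with an occasional yes/no message.

Theorems 2 and 3 give the corresponding threshold for changing the gain to a prescribed stable value. Theorem 4 gives the trade-off between rate, cost and observation time, to first order in the exponent, for log-normal and power-law tails.

### B. Related Work

*1) Covert Communication:* Our covertness criterion is that of Bash, Goeckel and Towsley [3]. Uncertainty about the innocent model is known to allow positive covert rates [4]. Santi, Chen and Gündüz [5] proved a square-root law for covertly controlling a known finite Markov decision process. They do not limit the controller's information.

*2) Control:* The data-rate theorem identifies $\sum\log^+|\lambda_i|$ as the critical rate for stabilization [6], [7]. Kostina, Peres, Ranade and Sellke [2] attained it with a fixed alphabet and unbounded noise. Nair and Evans [8] found the rate needed for a prescribed exponential decay. Our threshold is their expression at the decay rate $\gamma/2\kappa$, which is here dictated by covertness. Our tracking code is a zooming quantizer in the tradition of [9]. Martins [10] showed that finite-alphabet feedback cannot give an unstable system a finite $\ell_p$ gain. Our converse also uses the response to large disturbances.

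Subtractive dither gives white quantization error inside a control loop [11], and layered quantizers give exactly prescribed error laws [12]. Both need unbounded alphabets for unbounded inputs. Our yes/no message is a step of rejection sampling with shared randomness, as in [13]. The idea of acting so that an observer's prediction is unchanged appears in Kyle's model of insider trading [14].

*3) Cyber-Physical Systems:* Bai, Pasqualetti and Gupta [15] characterized the estimation error that a stealthy attacker can cause. Their attacker uses real-valued signals, so the question of rate does not arise.

## II. Problem Formulation

Alice's system is

$$
X_t=AX_{t-1}+Z_t-U_t,\qquad X_0=0, \tag{1}
$$

where $X_t,U_t\in\mathbb R^d$ and the $Z_t$ are i.i.d. copies of $Z$. A moment order $\gamma>0$ is fixed throughout.

**Definition 1.** An *$M$-ary controller* consists of a sensor and an actuator that share a random key $\Omega$, independent of the noise. At time $t$, the sensor sends a symbol $I_t\in\{1,\dots,M\}$ determined by $(X^{t-1},\Omega)$. The actuator applies a control $U_t$ determined by $(I^t,\Omega)$.

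Memory, computation and key length are unrestricted. Willie sees only the output.

**Definition 2.** A *cover* is an uncontrolled system $X_t=BX_{t-1}+W_t$, $X_0=0$, where $B$ is stable (its spectral radius is below one) and the $W_t$ are i.i.d. with $\mathbb E|W_t|^\gamma<\infty$. The class $\mathcal P(\mathcal B,c)$ consists of the covers with $B\in\mathcal B$ and $\sup_t\mathbb E|X_t|^\gamma\le c$.

Willie's hypotheses are

$$
\mathcal H_0:\ X^n\text{ comes from a cover in }\mathcal P(\mathcal B,c),\qquad \mathcal H_1:\ X^n\text{ comes from (1)}.
$$

He may know everything about $\mathcal H_1$ except the key. Let $\alpha$ be the supremum of his false alarm probability over the class, and let $\beta$ be his miss probability.

**Definition 3.** Alice is *$\varepsilon$-covert* if $\alpha+\beta\ge1-\varepsilon$ for every test. Willie achieves *$1-\delta$-detection* if $\alpha+\beta\le\delta$. A controller is *perfectly covert* if the entire sequence $(X_t)_{t\ge1}$ has the law of a cover.

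A perfectly covert controller keeps the $\gamma$-th moment bounded. It forces $\alpha+\beta\ge1$ at every horizon, against any class containing its cover.

### A. Notations

Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$. We write $|\cdot|$ for the Euclidean norm and $X^t=(X_1,\dots,X_t)$. The constant $C$ may change between lines. Counting multiplicities, let

$$
k=\#\{i:|\lambda_i(A)|\ge1\},\qquad h=\sum_i\log^+|\lambda_i(A)|.
$$

Let $B_0$ equal $A$ on the stable invariant subspace of $A$, and zero on the complementary invariant subspace. We use $\gamma/\infty=0$ and $\gamma/0=\infty$.

### B. Preliminaries

Let $\mu(L)$ be the supremum of the numbers $\mu$ such that the law of $Z$ dominates $\mu$ times the uniform law on some ball of radius $L$. Define

$$
\kappa=\liminf_{L\to\infty}\frac{-\log\mathbb P\{|Z|>L\}}{\log^2L},\qquad
\bar\kappa=\liminf_{L\to\infty}\frac{-\log\mu(L)}{\log^2L}.
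$$

We call the noise *regular* if it has a density and $\kappa=\bar\kappa$.

**Lemma 1.** A density is regular if $\kappa=\infty$, or if it is a nonincreasing function of a norm, or if $d=1$ and it is eventually monotone in each tail.

For a stable $B$, let $\mathcal N_B$ be the largest $A$-invariant subspace of $\ker(A-B)$. Let $\Pi$ be the quotient map onto $\mathbb R^d/\mathcal N_B$, which we identify with a Euclidean space. Define $\bar A$ and $\bar C$ by $\Pi A=\bar A\Pi$ and $A-B=\bar C\Pi$. The pair $(\bar C,\bar A)$ is observable. For $r\ge0$, put

$$
R_B(r)=\sum_i\big(\log|\lambda_i(\bar A)|+r\big)^+,\qquad R_B(\infty)=\lim_{r\to\infty}R_B(r).
$$

For scalar gains $b\ne a$, this is $(\log|a|+r)^+$.

**Lemma 2.** The restriction of $A$ to $\mathcal N_B$ is stable. Moreover, $R_{B_0}(r)=h+kr$.

Alice will add Student-distributed masks to her control. For $\nu,s>0$, let $q=d+\nu$ and let

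$$
g_s(y)=c_{d,\nu}\,s^\nu\,(s^2+|y|^2)^{-q/2}
$$

be a probability density. Its moments of order below $\nu$ are finite. For $N\sim g_s$ independent of $Z$, let $f_W(w)=\mathbb E\,g_s(w-Z)$ be the density of $Z+N$. Let $Q_w(dz)=g_s(w-z)\mathbb P\{Z\in dz\}/f_W(w)$ be the law of $Z$ given $Z+N=w$.

**Lemma 3.** For $\sigma\ge s\ge s_0>0$, all $y,e,w\in\mathbb R^d$, and every function $\psi\ge0$,

$$
g_\sigma(y-e)\le\Big(\frac\sigma s\Big)^\nu\Big(1+\frac{|e|}\sigma\Big)^qg_s(y), \tag{2}
$$

$$
\int\psi\,dQ_w\le\frac{\mathbb E[\psi(Z)(1+|Z|/s_0)^q]}{\mathbb E[(1+|Z|/s_0)^{-q}]}. \tag{3}
$$

The three lemmas are proved in Appendix A.

## III. Main Results

We begin with the critical rate. Its negative and positive parts are proved, in more general forms, in Sections III-A and III-B. Section III-C treats finite horizons.

**Theorem 1.** Suppose that $k\ge1$ and the noise is regular. Let

$$
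R^*=h+\frac{k\gamma}{2\kappa}.
$$

1. If $\log M>R^*$, there is a perfectly covert $M$-ary controller.
2. Suppose that $\log M<R^*$. For every compact set $\mathcal B$ of stable matrices, every $c<\infty$ and every $\delta>0$, there is a test on finitely many samples that achieves $1-\delta$-detection against all $M$-ary controllers.

*Proof.* Part 1 is Theorem 3 with $B=B_0$, by Lemma 2. Part 2 is Theorem 2(i). ∎

### A. Negative result under any finite-alphabet controller

**Theorem 2.** Suppose that $Z$ has a density and that one of the following holds:

(i) $k\ge1$, $\mathcal B$ is a compact set of stable matrices, and $\log M<h+k\gamma/(2\bar\kappa)$;

(ii) $\mathcal B=\{B\}$ with $B$ stable, and $\log M<R_B(\gamma/(2\bar\kappa))$.

Then, for every $c<\infty$ and $\delta>0$, one test on finitely many samples achieves $1-\delta$-detection against all $M$-ary controllers.

The proof rests on the following claim. Its parameter $\theta$ allows the moment bound to grow, which we will need in Section III-C.

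**Claim 1.** Let $\mathcal B$ be a compact set of stable matrices. Let $P$ be a $d\times l$ matrix of rank $l\ge1$, and let $\hat A$ be an invertible $l\times l$ matrix. Suppose that, for every $B\in\mathcal B$, the pair $((A-B)P,\hat A)$ is observable and

$$
(A-B)A^jP=(A-B)P\hat A^j,\qquad j\ge0.
$$

Let $r>0$, $\theta\in(0,1]$ and $\kappa_0>0$ satisfy

$$
\log M\le\log|\det\hat A|+lr,\qquad \kappa_0<\frac{\gamma\theta^2}{2r}.
$$

Consider triples $(L,c,n)$ with $L\to\infty$ and

$$
\mu(L)\ge e^{-\kappa_0\log^2L},\qquad 1\le c\le L^{\gamma(1-\theta)+o(1)},\qquad n\mu(L)\ge\log^4L.
$$

Then Willie has tests with $\alpha+\beta\to0$, uniformly over $M$-ary controllers.

*Proof.* Choose $\eta>0$ with $(\gamma/r)(\theta^2/2-\eta)>\kappa_0$, and put

$$
J=\Big\lfloor\frac{\theta\log L}r\Big\rfloor,\qquad \tau=\Big(\theta-\frac{\theta^2}2-\eta\Big)\frac{\log^2L}r.
$$

Divide the record into $n'=\lfloor n/(J+l)\rfloor$ windows of length $J+l$. For a window starting at $t$ and a matrix $B\in\mathcal B$, let

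$$
\ell_j=\log(1+|X_{t+j}-BX_{t+j-1}|).
$$

Call the window a *$B$-burst* if $\sum_{j=1}^{J+l-1}\ell_j\ge\tau$.

*Bursts under $\mathcal H_1$.* Condition on $\Omega$ and $Z^{t-1}$. The law of $Z_t$ dominates a constant times $\mu(L)$ times the law of $P\xi+\xi'$. Here $\xi$ is uniform on a cube in $\mathbb R^l$ with side proportional to $L$, and $\xi'$ is independent of $\xi$. Work with this component, and fix $\xi'$ and all later noise. For $j\ge1$,

$$
X_{t+j}-BX_{t+j-1}=(A-B)P\hat A^{j-1}\xi+v_j,
$$

where $v_j$ is determined by the symbols $I_{t+1},\dots,I_{t+j}$.

Stack the matrices $(A-B)P\hat A^i$ for $0\le i<l$. By observability and compactness, the stack has an $l\times l$ minor bounded away from zero, uniformly in $B$. Let $i_1,\dots,i_l$ be the values of $i$ for its rows. For each of the at most $M^{j+l}$ symbol strings, change variables from $\xi$ to the corresponding $l$ residual coordinates. Since $\int(1+|x|)^{-1-\eta}dx=2/\eta$,

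$$
\mathbb E\,e^{-(1+\eta)(\ell_{j+i_1}+\dots+\ell_{j+i_l})}
\le\frac{CM^{j+l}}{|\det\hat A|^{j-1}L^l}
\le C\Big(\frac{e^{jr}}L\Big)^l.
$$

By Markov's inequality and a union bound, with probability at least $1/2$,

$$
(1+\eta)(\ell_{j+i_1}+\dots+\ell_{j+i_l})\ge l(\log L-jr)-\log(2CJ)\quad\text{for all }1\le j\le J.
$$

Sum over $j$. Each $\ell_i$ occurs at most $l$ times, so

$$
\sum_{j=1}^{J+l-1}\ell_j\ge\frac{\theta-\theta^2/2-o(1)}{1+\eta}\cdot\frac{\log^2L}r\ge\tau
$$

for large $L$. Hence, given the past, each window is a $B$-burst with probability at least $c_1\mu(L)$. The constant $c_1>0$ depends on neither $B$ nor the controller.

*The test.* Take a net in $\mathcal B$ with mesh $(\mu(L)/(cL))^{1/\gamma}$ in operator norm and $e^{O(\log^2L)}$ points. Willie raises an alarm if, for every net point $B'$, at least $c_1n'\mu(L)/2$ windows are $B'$-bursts.

Under $\mathcal H_1$, each count stochastically dominates a binomial variable with mean $c_1n'\mu(L)$. This mean is at least a constant times $\log^3L$. Chernoff's bound gives

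$$
\beta\le e^{O(\log^2L)}e^{-c_1n'\mu(L)/8}\to0.
$$

*False alarms.* Consider a cover with gain $B$, and let $B'$ be the nearest net point. At each time, $\mathbb P\{|(B-B')X_t|>1\}\le\mu(L)/L$. If this happens nowhere in a window, then $e^{\ell_j}\le2+|W_{t+j}|$ for the residuals formed with $B'$. Therefore

$$
\begin{aligned}
\mathbb P\{B'\text{-burst}\}
&\overset{(a)}\le\frac{(J+l)\mu(L)}L+e^{-\gamma\tau}(Cc)^{J+l}\\
&\overset{(b)}\le o(\mu(L))+\exp\Big(-\frac\gamma r\Big(\frac{\theta^2}2-\eta-o(1)\Big)\log^2L\Big)
\overset{(c)}=o(\mu(L)).
\end{aligned}
$$

Step (a) uses Markov's inequality, independence of the $W_t$, and $\mathbb E|W_1|^\gamma=\mathbb E|X_1|^\gamma\le c$. Step (b) uses the bound on $c$, and (c) uses the choice of $\eta$. Markov's inequality for the number of $B'$-bursts now gives $\alpha\to0$. ∎

*Proof of Theorem 2.* We may assume $c\ge1$. Suppose first that $\bar\kappa<\infty$. Choose $0<r<\gamma/(2\bar\kappa)$ such that the assumed inequality still holds with $r$ in place of $\gamma/(2\bar\kappa)$.

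In case (i), let the columns of $P$ be a basis of the invariant subspace for the eigenvalues with $|\lambda|\ge1$, and let $AP=P\hat A$. By Lemma 2, this subspace meets each $\mathcal N_B$ only at zero, which gives observability.

In case (ii), choose $P$ so that the columns of $\Pi P$ are a basis of the invariant subspace of $\bar A$ for the eigenvalues with $|\lambda|>e^{-r}$. Let $\bar A\Pi P=\Pi P\hat A$. Observability is inherited from $(\bar C,\bar A)$.

In both cases, apply Claim 1 with $\theta=1$ and $\bar\kappa<\kappa_0<\gamma/(2r)$, along a sequence of $L$ attaining $\bar\kappa$.

If $\bar\kappa=\infty$, both assumptions say that $\log M<h$, and the usual volume argument applies. Take $P$ as in case (i), and write $Z_1=P\xi+\xi'$ with $\xi'$ in the stable subspace. Fix everything except $\xi$. The set of $\xi$ for which $|X_n|\le u$ has volume at most $Cu^kM^ne^{-hn}$. Since $Z_1$ has a density, $\mathbb P\{|X_n|\le u\}\to0$ uniformly over controllers. Under $\mathcal H_0$, $\mathbb P\{|X_n|>u\}\le c/u^\gamma$. Take $u$ large, and then $n$ large. ∎

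### B. Positive result under a finite-alphabet controller

The next theorem needs neither a density nor regularity.

**Theorem 3.** Let $B$ be stable, let $\kappa>0$, and suppose that $\log M>R_B(\gamma/(2\kappa))$. There are $\nu>\gamma$, $s>0$ and an $M$-ary controller for which

$$
W_t=X_t-BX_{t-1},\qquad t\ge1,
$$

are i.i.d. with the law of $Z+N$, where $N\sim g_s$ is independent of $Z$. For every smaller $s>0$, the same holds with a larger finite alphabet.

For regular noise with $\kappa>0$, this matches Theorem 2(ii). By the last assertion, more bits bring the cover's noise arbitrarily close to the system's own.

Theorem 3 also has a reading in which Willie knows the system. He cannot distinguish Alice's finite-alphabet controller from the real-valued controller $U_t=(A-B)X_{t-1}-N_t$ with i.i.d. $N_t\sim g_s$.

We separate the construction into tracking and concealment. The sensor knows the past controls, so at time $t$ it knows $Z^{t-1}$. Let

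$$
S_t=\bar AS_{t-1}+\Pi Z_t,\qquad S_0=0.
$$

Given an estimate $\hat V_t$ of $\bar CS_{t-1}$ and a mask $N_t$, the actuator applies

$$
U_t=\hat V_t-N_t-\sum_{j<t}(A-B)A^{t-1-j}U_j.
$$

Substitution in (1) gives

$$
W_t=Z_t+Y_t,\qquad Y_t=E_t+N_t,\qquad E_t=\bar CS_{t-1}-\hat V_t. \tag{4}
$$

It suffices to give $Y_t$ the conditional density $g_s$, given $W^{t-1}$.

A *tracker* with block length $m\ge2$ is a deterministic code that schedules an $M$-ary symbol at time $t$ as a function of $Z^{t-1}$. From the symbols, the actuator obtains $\hat V_t$ and a scale $\sigma_t\ge s$. These outputs must be unaffected by erasures at known positions at least $m$ apart. A tracker may also have a finite *auxiliary field*, which is never erased and multiplies the alphabet size.

Thus $E_t$ and $\sigma_t$ are functions of $Z^{t-1}$. So is the factor in (2),

$$
\Lambda_t=(\sigma_t/s)^\nu(1+|E_t|/\sigma_t)^q\ge1.
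$$

**Claim 2.** Let $\eta\in(0,1)$ satisfy

$$
\zeta:=(1+\eta)^q-1+\frac{2\eta}{1-\eta}\le\frac1{64m^2}.
$$

Consider a tracker with block length $m$. Suppose that each time $t$ is labeled *calm* or not as a function of $Z^{t-1}$, that time $1$ is calm, and that the following hold for some function $\psi\ge0$.

- **(C1)** At calm times, $\sigma_t=s$ and $|E_t|\le\eta s$.
- **(C2)** If $u$ is calm and $u+1,\dots,t$ are not, then $\prod_{i=u+1}^t\Lambda_i\le\prod_{i=u}^{t-1}\psi(Z_i)$.
- **(C3)** $\int\psi\,dQ_w\le\eta$ for every $w$.

Then a controller with the tracker's alphabet makes the $W_t$ i.i.d. with density $f_W$.

*Proof.* At each time, fresh and independent parts of the key supply a default mask with density $g_{\sigma_t}$, a candidate mask $N_t'\sim g_s$, a coin with heads probability $1/(4m)$, and randomness for the sensor's decision.

A time is *free* if no offer was made in the preceding $m-1$ steps. An *offer* is made when the time is free and the coin shows heads. The sensor then replaces the scheduled symbol by "accept" or "decline". The tracker tolerates these erasures. The actuator uses $N_t'$ after an acceptance, and the default mask otherwise.

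Let $\mathcal F_t$ be generated by the noise and the key variables through time $t$, and let $\mathcal G_t$ be generated by $W^t$. Let $O_t$ be the event that $t$ is calm and free. The sensor can compute

$$
\pi_t=\mathbb P\{O_t\mid\mathcal G_{t-1}\},\qquad
f_t(y)=g_s(y)-\mathbb E\big[(1-2\zeta\mathbf 1_{O_t})g_{\sigma_t}(y-E_t)\mid\mathcal G_{t-1}\big].
$$

Note that $\int f_t=2\zeta\pi_t$. The sensor declines all offers at non-calm times. At calm times it accepts with probability

$$
\frac{4m\,f_t(E_t+N_t')}{\pi_t\,g_s(N_t')}. \tag{5}
$$

If (5) lies in $[0,1]$, the density of $Y_t$ given $\mathcal F_{t-1}$ is

$$
(1-2\zeta\mathbf 1_{O_t})g_{\sigma_t}(y-E_t)+\mathbf 1_{O_t}\frac{f_t(y)}{\pi_t}. \tag{6}
$$

Its average given $\mathcal G_{t-1}$ is exactly $g_s$. By (4), $W_t$ is then independent of $W^{t-1}$ and has density $f_W$.

We prove by induction on $t$ that, almost surely,

$$
\mathbb E[\Lambda_t\mid\mathcal G_{t-1}]\le1+\zeta,\qquad \pi_t\ge\tfrac12,\qquad 0\le f_t\le4\zeta g_s. \tag{7}
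$$

By (2) and (C1), these bounds place (5) between $0$ and $32m\zeta(1+\zeta)\le1$. So assume (7) at all times before $t$.

*Step 1: Updating Willie's posterior.* Let $i<t$. Let $V,\Lambda\ge0$ be $\mathcal F_{i-1}$-measurable, and let $D$ be an event decided before $Z_i$ is drawn. Suppose that

$$
\mathbb P\{D,\ Y_i\in dy\mid\mathcal F_{i-1}\}\le\Lambda g_s(y)\,dy\quad\text{on }\{V>0\}.
$$

Then, for every function $\phi\ge0$,

$$
\mathbb E[V\mathbf 1_D\phi(Z_i)\mid\mathcal G_i]\le\mathbb E[V\Lambda\mid\mathcal G_{i-1}]\int\phi\,dQ_{W_i}. \tag{8}
$$

Indeed, for every function $F\ge0$,

$$
\begin{aligned}
\mathbb E[V\mathbf 1_D\phi(Z_i)F(W^i)]
&\overset{(a)}\le\mathbb E\Big[V\Lambda\int F(W^{i-1},w)\Big(\int\phi\,dQ_w\Big)f_W(w)\,dw\Big]\\
&\overset{(b)}=\mathbb E\Big[\mathbb E[V\Lambda\mid\mathcal G_{i-1}]\Big(\int\phi\,dQ_{W_i}\Big)F(W^i)\Big].
\end{aligned}
$$

Step (a) uses the density bound and the independence of $Z_i$. Step (b) holds because, by induction, $W_i$ has density $f_W$ given $\mathcal G_{i-1}$.

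By (2), (6) and (7), we may take $\Lambda=\Lambda_i$ outside $O_i$, and $\Lambda=2$ at calm times.

*Step 2: Non-calm times have small posterior weight.* Let $H_u$ be the event that $u<t$ is the last calm time up to $t$. By (C2),

$$
\Lambda_t\mathbf 1_{H_u}\le\mathbf 1_{\{u\text{ calm}\}}\psi(Z_u)\prod_{i=u+1}^{t-1}\frac{\mathbf 1_{\{i\text{ not calm}\}}\psi(Z_i)}{\Lambda_i}.
$$

Apply (8) and (C3) at $i=t-1,\dots,u$ in turn. Each non-calm time contributes a factor $\eta$, and time $u$ contributes $2\eta$. Summing over $u$ gives

$$
\mathbb E[\Lambda_t\mathbf 1_{\{t\text{ not calm}\}}\mid\mathcal G_{t-1}]\le\frac{2\eta}{1-\eta}.
$$

Together with (C1), this proves the first bound in (7). It also gives $\mathbb P\{t\text{ not calm}\mid\mathcal G_{t-1}\}\le\zeta$.

*Step 3: Time $t$ is likely to be free.* For $t-m<u<t$, let $D_u$ be the event of an offer at time $u$. Inequality (8), with $\phi=1$ and $\Lambda=\Lambda_u/(4m)+8\zeta$, gives

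$$
\mathbb P\{D_u\mid\mathcal G_u\}\le\frac1{4m}+9\zeta.
$$

On $D_u$, the times $u<i<t$ are not free. Hence (8) and $\Lambda_i\ge1$ give

$$
\mathbb P\{D_u\mid\mathcal G_i\}\le\mathbb E[\mathbf 1_{D_u}\Lambda_i\mid\mathcal G_{i-1}]\le\mathbb P\{D_u\mid\mathcal G_{i-1}\}+\zeta.
$$

A union bound now yields $\pi_t\ge1-\zeta-\frac14-10m^2\zeta\ge\frac12$.

*Step 4: The correction is nonnegative and small.* By (2) and $\Lambda_t\ge1$,

$$
f_t/g_s\ge1-\mathbb E[\Lambda_t\mid\mathcal G_{t-1}]+2\zeta\pi_t\ge0.
$$

At calm times, (2) also gives $g_s(y-E_t)\ge g_s(y)/(1+\zeta)$. Keeping only their contribution to the expectation in $f_t$,

$$
f_t/g_s\le1-\frac{(1-2\zeta)(1-\zeta)}{1+\zeta}\le4\zeta.
$$

This completes the induction. ∎

The next claim supplies the tracker. It is proved in Appendix B.

**Claim 3.** Let $r,\nu>0$ and $\theta,s_0\in(0,1]$. Suppose that $\log M>R_B(r)$ and $\kappa_1>\nu\theta^2/(2r)$. There are $m\ge2$, $C_0\ge1$ and, for every $\chi\in(0,1)$, a number $K_0\ge1$ with the following property. For all $K\ge K_0$, $s\ge s_0$ and $\eta\in(0,1)$, there is a tracker with block length $m$ such that:

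1. Time $1$ is calm and (C1) holds. No auxiliary field is needed if $s\ge C_0K/\eta$.
2. If $|Z_t|^{1-\theta}\le s/s_0$ for all $t$, then (C2) holds with $\psi(z)=\chi\exp(\kappa_1(\log^+|z|)^2)$. If $|Z_t|\le K$ for all $t$, every time is calm.
3. If the noise has a finite moment of some order above $\gamma$, then $\sup_t\mathbb E[|E_t|^\gamma+\sigma_t^\gamma]\le C(K+s)^\gamma$, with $C$ independent of $K$ and $s$.

*Proof of Theorem 3.* By continuity of $R_B$, we can choose $\nu>\gamma$, $r>0$ and $\kappa_1$ with

$$
\log M>R_B(r),\qquad \frac\nu{2r}<\kappa_1<\kappa.
$$

Use Claim 3 with $\theta=s_0=1$, so that its restriction on $|Z_t|^{1-\theta}$ is vacuous. Choose $\eta$ as in Claim 2.

Since $\kappa_1<\kappa$, the right side of (3) is $\chi$ times a finite constant. A small $\chi$ therefore gives (C3) for every $s\ge s_0$. Take $K=K_0$ and $s=C_0K/\eta$, and apply Claim 2. The resulting noise $Z+N$ has a finite $\gamma$-th moment, since $\nu>\gamma$ and $\kappa>0$.

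For any other $s>0$, repeat the argument with $s_0=\min(s,1)$ and the auxiliary field. ∎

**Remark 1.** Randomization is necessary when $B\ne A$ and $Z$ has a density. For a deterministic controller, $Y_t=W_t-Z_t$ is a function of $W^{t-1}$. Independence of the residuals then forces $Y_2$ to be constant. But $Y_2$ differs from $(A-B)Z_1$ by a variable with finitely many values.

### C. The trade-off between information, control and covertness

Between the rates $h$ and $R^*$, Alice can stabilize the system but cannot hide forever. She can hide for longer by accepting a larger cost.

Fix $\varepsilon\in(0,1)$ and a compact set $\mathcal B$ of stable matrices containing $B_0$. Let $c^*(n)$ be the infimum of the $c\ge1$ for which some $M$-ary controller satisfies $\sup_t\mathbb E|X_t|^\gamma\le c$ and is $\varepsilon$-covert against $\mathcal P(\mathcal B,c)$ over $n$ samples.

**Theorem 4.** Let $k\ge1$, and fix $M$ with $\log M>h$.

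(i) If both $\mathbb P\{|Z|>L\}$ and $\mu(L)$ are $e^{-(\kappa+o(1))\log^2L}$, with $0<\kappa<\infty$, then

$$
\log c^*(n)=\gamma\left[\Big(1-\sqrt{\frac{2\kappa(\log M-h)}{k\gamma}}\Big)^++o(1)\right]\sqrt{\frac{\log n}\kappa}.
$$

(ii) If both are $L^{-p+o(1)}$, with $p>\gamma$, then $c^*(n)=n^{\gamma/p+o(1)}$.

In case (ii), the exponent does not depend on $M$. The cost is essentially that of keeping the output as large as the largest disturbance in the whole record.

*Proof.* Let $L_n=\exp\sqrt{(\log n)/\kappa}$ in case (i), and $L_n=n^{1/p}$ in case (ii). Put

$$
r_M=\frac{\log M-h}k,\qquad \theta_*=\min\Big(1,\sqrt{2\kappa r_M/\gamma}\Big),
$$

so that $\theta_*=0$ in case (ii). Both assertions say that $c^*(n)=L_n^{\gamma(1-\theta_*)+o(1)}$. Fix a small $\iota>0$.

*Lower bound.* We may assume $\theta_*<1$. Take $\theta\in(\theta_*,1)$ and $L=L_n^{1-\iota}$. Then $n\mu(L)$ grows as a positive power of $n$, and $\gamma\theta^2/(2r_M)>\kappa$. Apply Claim 1 with $r=r_M$ and with $P$ as in case (i) of Theorem 2. It gives $c^*(n)\ge L^{\gamma(1-\theta)}$ for large $n$. Let $\theta\downarrow\theta_*$ and $\iota\downarrow0$.

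*Upper bound.* Take $B=B_0$, $s_0=1$ and $L=L_n^{1+\iota}$, so that $n\mathbb P\{|Z|>L\}\to0$. We design the controller for the noise conditioned on $|Z|\le L$.

In case (i), fix $\theta\in(0,\theta_*)$. Choose $r<r_M$, $\nu>\gamma$ and $\kappa_1$ with $\nu\theta^2/(2r)<\kappa_1<\kappa$, and let $s=L^{1-\theta}$. For the function $\psi$ of Claim 3, conditioning decreases the numerator in (3) and increases the denominator. Thus $\chi$ and $K=K_0$ can be fixed independently of $n$. For large $n$, Claims 2 and 3 apply without an auxiliary field.

In case (ii), choose any $r\in(0,r_M)$ and $\nu>\gamma$, and take $K=L$ and $s=C_0K/\eta$. Every time is calm, so Claim 2 applies with $\psi=0$.

With the conditioned noise, the output is exactly a cover whose $\gamma$-th moment is at most $Cs^\gamma$. Run the same controller with the true noise, declining all offers after the first disturbance larger than $L$. The two runs can be coupled to agree through time $n$, except with probability at most $n\mathbb P\{|Z|>L\}$. Hence the controller is $\varepsilon$-covert for large $n$.

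In the true run, $|N_t|$ is at most the sum of the norms of the default and candidate masks. Equation (4) and part 3 of Claim 3 give $\sup_t\mathbb E|W_t|^\gamma\le Cs^\gamma$. Since $B_0$ is stable, the same bound holds for $X_t$, with another constant. Therefore $c^*(n)\le Cs^\gamma$. Let $\iota\downarrow0$ and, in case (i), $\theta\uparrow\theta_*$. ∎

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* At least half of any ball of radius $L$ lies outside $\{|z|\le L/2\}$. Thus $\mathbb P\{|Z|>L/2\}\ge\mu(L)/2$, so $\kappa\le\bar\kappa$. This settles the case $\kappa=\infty$.

In the other two cases, for large $|z|$, the density $f$ is at least $f(z)$ on a ball of radius $c'|z|$, with $c'>0$ fixed. Hence $f(z)\le\mu(c'|z|)$ for large $|z|$. For every $0<\kappa_1<\bar\kappa$, it follows that $f(z)\le e^{-\kappa_1\log^2|z|}$ eventually. Integration gives $\kappa\ge\kappa_1$. ∎

*Lemma 2.* The matrices $A$ and $B$ agree on the invariant subspace $\mathcal N_B$, and $B$ is stable. For $B=B_0$, the kernel of $A-B$ is exactly the stable subspace of $A$. ∎

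*Lemma 3.* The function $\sqrt{\sigma^2+|y|^2}$ is $1$-Lipschitz and at least $\sigma$. Hence $g_\sigma(y-e)/g_\sigma(y)$ lies between $(1+|e|/\sigma)^{-q}$ and $(1+|e|/\sigma)^q$. Also $g_\sigma\le(\sigma/s)^\nu g_s$. This proves (2). For (3), apply the two-sided bound to $g_s(w-Z)/g_s(w)$ in the numerator and denominator of $Q_w$. ∎

### B. Proof of Claim 3

Implicit constants below do not depend on $K$, $s$, $\eta$ or $\chi$.

*The words.* Let $\rho=e^{-rm}$, and let $\mathbb B$ be the unit ball of the quotient space. The set $\bar A^m\mathbb B+\rho\mathbb B$ can be covered by $C_d\prod_j(1+\varsigma_j/\rho)$ balls of radius $\rho$, where $\varsigma_j$ are the singular values of $\bar A^m$. By Gelfand's formula for the exterior powers of $e^r\bar A$, this number is $e^{m(R_B(r)+o(1))}$.

Fix $m\ge2$ such that $M^{m-1}$ words suffice for these balls and for four further words: *overflow*, *0*, *1* and *end*.

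Block $i$ consists of the times $(i-1)m+1,\dots,im$. Word $i$ is computed from $Z^{im}$. It is sent during block $i+1$, as $m-1$ symbols followed by their sum modulo $M$. This corrects one erasure per block.

*The code.* Let $z_i$ be the largest $|Z_t|$ in block $i$. Choose $c_0\ge1$ such that

$$
|S_{im}-\bar A^mS_{(i-1)m}|\le\rho c_0z_i,
$$

and put $\Gamma=\|\bar A^m\|+2$. We maintain an estimate $\hat S_i$ and a radius $\Delta_i$, starting from $\hat S_0=0$ and $\Delta_0=c_0K$. At block $i$, use the first rule that applies.

1. If $c_0z_i>\Delta_{i-1}$, send *overflow*. Put $j=\lceil\log_2(c_0z_i)\rceil$, $\Delta_i=\Gamma2^j$ and $\hat S_i=\bar A^m\hat S_{i-1}$. Queue the binary digits of $j$, followed by *end*, and discard any earlier queue.
2. If the queue is nonempty, send its next word. Put $\Delta_i=\Gamma\Delta_{i-1}$ and $\hat S_i=\bar A^m\hat S_{i-1}$.
3. Otherwise, send the index of a covering ball that contains $(S_{im}-\bar A^m\hat S_{i-1})/\Delta_{i-1}$. If its center is $o$, put $\hat S_i=\bar A^m\hat S_{i-1}+\Delta_{i-1}o$ and $\Delta_i=\max(\Delta_0,\rho\Delta_{i-1})$.

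By induction, $|S_{im}-\hat S_i|\le\Delta_i$, and the ball in rule 3 exists. From words $1,\dots,i$, the actuator knows $\hat S_i$. It also knows $\Delta_i$ whenever the queue is empty.

For $t$ in block $i+2$, set $\hat V_t=\bar C\bar A^{t-1-im}\hat S_i$. Set $\sigma_t=\max(s,\Delta_i)$ if the queue is empty after word $i$ and $\Delta_i>\Delta_0$. Otherwise set $\sigma_t=s$. For the first block, use $\hat S_{-1}=0$, $\Delta_{-1}=\Delta_0$, and zero noise at nonpositive times. With $x_t=\max_{im<u<t}|Z_u|$, we have

$$
|E_t|\le C(\Delta_i+x_t). \tag{9}
$$

Call $t$ *quiet* if $x_t\le\Delta_i=\Delta_0$. At quiet times, $\sigma_t=s$ and $|E_t|\le C_0K$ for a constant $C_0\ge1$.

If $s<C_0K/\eta$, we add an auxiliary field whose value is added to $\hat V_t$. At quiet times it names a point within $\eta s$ of the error, from a fixed finite set. At other times it names zero. In either case, quiet times satisfy the conditions in (C1) and have $\Lambda_t\le2^q$.

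*The cost of one disturbance.* Call $u$ a *spike* if $|Z_u|>K$. We charge each non-quiet time $t$, in block $i+2$, to an earlier spike:

- If $x_t>\Delta_i$, charge it to a time attaining $x_t$.
- Otherwise $\Delta_i>\Delta_0$. Charge it to the largest disturbance in the last overflow block up to $i$.

Consider a spike of size $x$. An overflow that it causes queues $O(\log\log x)$ words. Until the next overflow, the radius is therefore at most $\Delta^*=x(\log x)^C$, provided $K_0$ is large. Once the queue is empty, the radius shrinks by the factor $\rho$ per block until it reaches $\Delta_0$.

At most $2m$ times are charged to this spike in the first way. A further $O(\log\log x)$ times are charged while its queue is nonempty. At all these times, (9) gives

$$
\log\Lambda_t\le q\log\frac{\sigma_t+|E_t|}s=O(\log x).
$$

At the remaining charged times, $|E_t|\le C\sigma_t$, so

$$
\log\Lambda_t\le\nu\log^+(\Delta_i/s)+C.
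$$

There are $O(\log x)$ such times. If $x^{1-\theta}\le s/s_0$, then $\log^+(\Delta^*/s)\le\theta\log x+O(\log\log x)$. The sum of $\log\Lambda_t$ over all times charged to the spike is then at most

$$
m\nu\sum_{j\ge0}\Big(\log\frac{\Delta^*}s-jrm\Big)^++O(\log x\,\log\log x)
\le\Big(\frac{\nu\theta^2}{2r}+o(1)\Big)\log^2x. \tag{10}
$$

The $o(1)$ term tends to zero as $x\to\infty$, uniformly in $K$ and $s$.

*Calm times.* For a constant $C_1$, every time charged to a spike $u$ lies in its *shadow*, the interval $(u,\,u+C_1\log|Z_u|]$. Label a time calm if it lies in no shadow. The label of $t$ depends only on $Z^{t-1}$, time $1$ is calm, and calm times are quiet. This proves part 1. Without spikes, every time is calm.

Suppose that $u$ is calm and $u+1,\dots,t$ are not. A spike whose shadow meets these times lies in $[u,t-1]$, since otherwise its shadow would contain $u$. These shadows cover $u+1,\dots,t$. By (10) and the bound at quiet times,

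$$
\sum_{i=u+1}^t\log\frac{\Lambda_i}\chi
\le\sum_{\substack{u\le i<t\\|Z_i|>K}}\left[\Big(\frac{\nu\theta^2}{2r}+o(1)\Big)\log^2|Z_i|+C_1\log\frac{2^q}\chi\,\log|Z_i|\right].
$$

For large $K_0$, each bracket is at most $\kappa_1\log^2|Z_i|$. This is (C2), and proves part 2.

*Moments.* The description of the radius after an overflow gives

$$
\Delta_i^\gamma\le\Delta_0^\gamma+\sum_{1\le j\le i}z_j^\gamma\big(\log(e+z_j)\big)^C\rho^{\gamma(i-j)}.
$$

If $Z$ has a finite moment of order above $\gamma$, the sum has bounded expectation. Together with (9) and $\sigma_t\le s+\Delta_i$, this proves part 3. ∎
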